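\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\edet}{e_{\mathrm{det}}}
\newcommand{\eran}{e_{\mathrm{ran}}}
\newcommand{\equ}{e_{\mathrm{qu}}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}

\title{The Limits of Energy Extrapolation for Compressed Eigensolvers:\\
Worst-Case Rates for Sparse Gapped Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energies from compressed configuration interaction calculations are routinely extrapolated or corrected. We study how much such post-processing can gain in the worst case when it may read $Q$ columns of the Hamiltonian. The matrix has at most $d$ off-diagonal nonzeros per column and relative gap $\gamma$. Its ground state has squared overlap at least $1/2$ with a known basis vector and squared best $k$-term error $O(k^{-\alpha})$. Without loss of generality $\alpha\ge\beta:=4\operatorname{artanh}(\sqrt\gamma)/\log(d-1)$. We prove that no deterministic method improves the exponent in the variational error $Q^{-\alpha+o(1)}$. We construct a randomized correction with error $Q^{-\alpha-\min\{\beta,1/2\}+o(1)}$, independently of the dimension. We then show that this gain in the exponent is optimal among all randomized methods, exactly if $\beta\ge1/2$ and up to a factor $1+O(1/\log d)$ otherwise. With quantum queries the optimal error is $Q^{-\alpha-1+o(1)}$. The lower bounds concern general sparse matrices with black-box column access.
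\end{abstract}

\section{Introduction}

In a basis of Slater determinants, the Full Configuration Interaction (FCI) ground-state energy is the lowest eigenvalue in
\begin{equation}
Hc=Ec .
\end{equation}
The matrix $H$ is far too large to store, but any one of its sparse columns can be generated on demand. Selected configuration interaction~\cite{huron}, stochastic projector methods~\cite{booth,luwang} and Coordinate Descent FCI (CDFCI)~\cite{cdfci} read only a small fraction of the columns. They rely on $c$ being well approximated by a sparse vector.

The Rayleigh quotient of a vector with $k$ nonzeros has error at least the gap times the squared best $k$-term error of $c$. Practical calculations therefore go beyond the Rayleigh quotient. They add a second-order correction, often evaluated by sampling~\cite{sharma}, and they extrapolate~\cite{holmes}. Li and Wu~\cite{liwu} analyze CDFCI with compression threshold $\tau$ under an exponential decay hypothesis and propose to fit $E(\tau)=E+a\tau^2$. Their fit helps much less when $\tau$ is large, and they ask for extrapolation methods that work in that regime.

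Behind this question lies a more basic one: can the energy be computed at a lower order of cost than is needed to represent the wave function to the corresponding accuracy? The existing analyses that we know do not decide this. Burton and Loos~\cite{burton} explain the usual extrapolation by means of a model. The paper~\cite{lowcost} proves optimality of a perturbative correction among estimators that see only the vector, its energy and residual, and the diagonal. Haj\l asz, Musco, Weare and Webber~\cite{hmww} give dimension-independent guarantees for the Lanczos and sparsified power methods, and both methods are variational.

The question also belongs to query complexity. For the Sturm--Liouville eigenvalue problem, randomization raises the optimal convergence exponent by $1/2$ and quantum queries raise it by $1$~\cite{pw}. For sparse matrices, known classical methods evaluate quadratic forms of matrix polynomials at a cost exponential in the degree~\cite{gl}. Montanaro and Shao~\cite{ms} show that some exponential dependence is necessary, using the Forrelation problem~\cite{aa}. To locate a convergence exponent, however, one needs the base of this exponential. One also needs hard instances whose query cost is nearly linear in their size, because their ground states must stay compressible.

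This paper supplies both ingredients. We work with matrices that have $d$ off-diagonal nonzeros per column, relative gap $\gamma$, a good reference vector, and a ground state with squared best $k$-term error $O(k^{-\alpha})$. Let $\beta$ be the exponent defined in~\eqref{eq:beta}, and let $\alpha\ge\beta$. Our contributions are the following.

\begin{enumerate}
\item We give a randomized correction for any sparse approximate ground state, such as the output of compressed CDFCI. If its energy error is $\Delta\le N^{-\beta}$, then $N^{1+o(1)}$ further queries, plus a number linear in its support, reduce the error to $\Delta N^{-\min\{\beta,1/2\}+o(1)}$.

\item We prove that the best worst-case exponent of a deterministic method is $\alpha$. A variational method already attains it, so no deterministic extrapolation improves the exponent on this class.

\item We prove that the best randomized exponent is $\alpha+\min\{\beta,1/2\}$, up to a factor $1+O(1/\log d)$ in $\beta$. Thus randomization always gains a power, but the gain tends to zero with the gap. The best quantum exponent is $\alpha+1$.
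\end{enumerate}

The two randomized bounds are the main work. The deterministic and quantum bounds follow the pattern familiar from~\cite{pw}.

Section~2 describes the matrix class and the cost model. Section~3 states the results and explains how they fit together, and Section~4 proves them. Section~5 evaluates the exponents for typical sparsities. Section~6 concludes.

\section{Preliminaries on Compressibility and Extrapolation}

\subsection{Sparsity, Gap and Decay}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for the basis vectors, and $T_s$ for the Chebyshev polynomials of the first kind. The index $0$ denotes the reference determinant. Fix an integer $d\ge4$ and numbers $\gamma\in(0,1)$, $\alpha>0$ and $B>0$.

\begin{assumption}\label{as:gap}
The matrix $H$ is real symmetric, of any finite dimension, with at most $d$ nonzero off-diagonal entries in each column. Its smallest eigenvalue $E$ is simple, with unit eigenvector $c$. All other eigenvalues lie in $[E+\gamma,E+1]$.
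\end{assumption}

\begin{assumption}\label{as:decay}
We have $c_0^2\ge1/2$ and $\sigma_k^2\le Bk^{-\alpha}$ for all $k\ge1$, where $\sigma_k$ is the distance from $c$ to the set of vectors with at most $k$ nonzeros.
\end{assumption}

Let $\cH$ be the class of matrices that satisfy both assumptions. We use algebraic decay because it is the regime in which cost is a power of accuracy. Under exponential decay the sparsified power method already has polylogarithmic cost~\cite{hmww}.

Let $q$ be the largest order of a Hadamard matrix that does not exceed $d/2$. Powers of two are such orders, so $q\ge2$ and $q>d/4$. Define
\begin{equation}\label{eq:beta}
\xi=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},\qquad
\beta=\frac{2\log(1/\xi)}{\log(d-1)},\qquad
\beta'=\frac{2\log(1/\xi)}{\log q}.
\end{equation}
Then $1\le\beta'/\beta\le1+O(1/\log d)$, uniformly in $\gamma$.

Join two indices when the corresponding entry of $H$ is nonzero. A ball of radius $s$ in this graph has at most $3(d-1)^s$ points. Put
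\[
M(\mu)=\frac{(1+\gamma)I-2(H-\mu I)}{1-\gamma},\qquad
z=\frac{1+\gamma}{1-\gamma}=\frac{\xi+\xi^{-1}}2 .
\]
The matrix $M(E)$ has eigenvalue $z$ on $c$, and its other eigenvalues lie in $[-1,1]$. If $c_0^2\ge1/2$, the vector $T_s(M(E))e_0/(c_0T_s(z))$ is therefore within $2\sqrt2\,\xi^s$ of $c$. It is supported on a ball of radius $s$, so
\begin{equation}\label{eq:auto}
\sigma_k^2\le C(d,\gamma)\,k^{-\beta}.
\end{equation}
Hence it is no restriction, up to the value of $B$, to take $\alpha\ge\beta$.

\subsection{Extrapolation with Column Access}

A \emph{query} names an index $j$ and receives the positions and values of the nonzeros in column $j$. An algorithm knows $d,\gamma,\alpha,B$ and the dimension. It chooses its queries adaptively, computes freely with the answers, and returns a number $\widehat E$. Running CDFCI at several thresholds and fitting a curve is an algorithm of this kind. So is adding a perturbative correction of any order, or extrapolating against it.

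Let $\edet(Q)$ be the infimum of the numbers $\varepsilon$ for which some deterministic algorithm with at most $Q$ queries achieves $|\widehat E-E|\le\varepsilon$ for every $H\in\cH$. Define $\eran(Q)$ and $\equ(Q)$ in the same way for randomized and quantum algorithms, with success probability at least $2/3$ for each $H$. A quantum query returns columns in superposition, to any requested precision.

\section{Main Theoretical Results}

We first construct the randomized correction. We then bound what any other method can achieve. No constant below depends on the dimension of $H$.

\subsection{A Randomized Correction}

Only Assumption~\ref{as:gap} is used in this subsection. Let $x$ be a given unit vector with at most $k$ nonzeros, and set
\[
\rho=x^\top Hx,\quad \Delta=\rho-E,\quad r=(H-\rho I)x,\quad M=M(\rho),\quad \mu_s=r^\top T_s(M)r .
\]
The first lemma expresses the energy error through the moments $\mu_s$.

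\begin{lemma}\label{lem:cheb}
There is $C=C(\gamma)$ such that, if $t\ge C$ is an integer and $0<\Delta\le\xi^{2t}$, then
\[
\Gamma:=\frac1{\sqrt\gamma}\Bigl(\mu_0+2\sum_{s=1}^{2t}\xi^s\mu_s\Bigr)
\qquad\text{satisfies}\qquad |\Gamma-\Delta|\le Ct\,\xi^{2t}\Delta .
\]
\end{lemma}

Computing $\mu_{2t}$ exactly takes about $k(d-1)^t$ queries. Sampling one entry of $T_{2t}(M)r$ takes about $(d-1)^{2t}$. The next lemma brings the cost down to about $k+(d-1)^t$. Walkers move out from the support of $r$ and are thinned using exact local amplitudes. Their number falls at the same rate at which the cost of an amplitude grows. The use of computable amplitudes to update a sample is borrowed from classical simulation of quantum circuits~\cite{vdn,bgl}.

\begin{lemma}\label{lem:walk}
For every integer $b\ge1$ there is $C=C(d,\gamma,b)$ with the following property. Let $t\ge C$ be a multiple of $b$, and let $0<\Delta\le\xi^{2t}$. With an expected number of at most $C\bigl(k+t^2\,900^{t/b}(d-1)^t\bigr)$ queries, one can compute unbiased estimates $\widehat\mu_s$ of $\mu_s$ such that
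\[
\Var\widehat\mu_s\le Ct\,\Delta^2(d-1)^{s/2-t},\qquad 0\le s\le2t .
\]
\end{lemma}

\begin{theorem}\label{thm:corr}
Let Assumption~\ref{as:gap} hold, and let $\delta>0$, $N\ge2$ and $\Delta\le N^{-\beta}$. There is a randomized estimate $\widehat E$, computed from $x$ with at most $C(k+N^{1+\delta})$ queries in expectation, such that
\[
\bigl(\Ex|\widehat E-E|^2\bigr)^{1/2}\le C\,\Delta\,N^{-\min\{\beta,1/2\}}(\log N)^{3/2},
\qquad C=C(d,\gamma,\delta).
\]
\end{theorem}

The same cost bound holds for the running time, if arithmetic, sampling and table lookups have unit cost.

\subsection{Analysis of the Optimal Rates}

The lower bound has three steps.
\begin{enumerate}
\item We show that adaptive queries to random signs cannot destroy much of the square-root cancellation in a polynomial (Lemma~\ref{lem:hyper}).
\item We deduce that one matrix element of a product of about $2\log_q n$ sparse orthogonal $n\times n$ matrices needs nearly $n$ queries (Lemma~\ref{lem:circuit}).
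\item We hide this matrix element in the tail of a compressible ground state (Lemma~\ref{lem:embed}).
\end{enumerate}

For a vector $s$ and an index set $S$, write $s^S=\prod_{i\in S}s_i$.

\begin{lemma}\label{lem:hyper}
A deterministic decision tree reads coordinates of a uniformly random sign vector $s$. Let $R$ be the set that it reads. Let $a_S$ be real numbers indexed by sets of size $\ell$, and suppose that $\sum_{S\subseteq R}a_S^2\le V$ on every input. Then for all $p\ge2$,
\[
\Ex\Bigl|\sum_{S\subseteq R}a_Ss^S\Bigr|\le(p-1)^{\ell/2}\,V^{1/2-1/p}\Bigl(\sum_Sa_S^2\Bigr)^{1/p}.
\]
\end{lemma}

This is a weighted relative of the Fourier growth bounds for decision trees in~\cite{tal,ssw}. The weights allow us to use the geometry of a sparse circuit.

For $n\times n$ matrices $O_1,\dots,O_D$, put
\[
\Phi=u^\top O_D\cdots O_1u,\qquad u=n^{-1/2}(1,\dots,1)^\top .
\]
Call a matrix \emph{$q$-sparse} if each row and each column has at most $q$ nonzeros.

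\begin{lemma}\label{lem:circuit}
Let $\delta\in(0,1)$. For all large $n$ there are an integer $D$ with $\log_qn\le D\le(2+\delta)\log_qn$ and $q$-sparse orthogonal $n\times n$ matrices $O_1(s),\dots,O_D(s)$, depending on a sign vector $s$, with these properties. Their sparsity patterns are fixed, and each entry depends on at most two signs. Any randomized algorithm that, for every $s$, estimates $\Phi(s)$ within $n^{-\delta}$ with probability at least $2/3$ must read more than $n^{1-\delta}$ signs in the worst case.
\end{lemma}

A bound $n^{1-\delta}$ is known for $K$-fold Forrelation with $K$ of order $1/\delta$~\cite{bs}. Written with sparse factors, that problem has depth of order $\delta^{-1}\log_qn$. The depth $(2+\delta)\log_qn$ in Lemma~\ref{lem:circuit} is what makes our two randomized bounds meet.

\begin{lemma}\label{lem:embed}
Let $\alpha\ge\beta$. For every sufficiently small $\delta>0$ there is $\kappa>0$ such that the following hold for all large powers $n$ of $d-1$.
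\begin{enumerate}
\item[(a)] There are matrices $H_\theta\in\cH$, $\theta\in[0,1]^n$, each column of which depends on at most one $\theta_j$, such that
\[
\kappa\,n^{-1-\alpha-\delta}\le-\partial E/\partial\theta_j\le\kappa^{-1}n^{-1-\alpha}\qquad\text{for all $j$ and $\theta$}.
\]
\item[(b)] Let $\log_qn\le D\le(2+\delta)\log_qn$. Every list $O=(O_1,\dots,O_D)$ of $q$-sparse orthogonal $n\times n$ matrices determines a matrix $H_O\in\cH$, whose entries are constants or constant multiples of entries of the $O_t$. For any two lists,
\[
|\Phi(O)-\Phi(O')|\ge n^{-\delta}\quad\Longrightarrow\quad
|E(H_O)-E(H_{O'})|\ge\kappa\,n^{-\alpha-\beta'-(5+\beta')\delta}.
\]
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $d\ge4$, $\gamma\in(0,1)$, $\alpha\ge\beta$ and $B>0$. On the class $\cH$, as $Q\to\infty$,
\begin{gather}
\edet(Q)=Q^{-\alpha+o(1)},\label{eq:det}\\
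Q^{-\alpha-\min\{\beta',1/2\}-o(1)}\le\eran(Q)\le Q^{-\alpha-\min\{\beta,1/2\}+o(1)},\label{eq:ran}\\
\equ(Q)=Q^{-\alpha-1+o(1)}.\label{eq:qu}
\end{gather}
\end{theorem}

By~\eqref{eq:auto}, the case $\alpha=\beta$ with $B$ large is the class with no decay hypothesis at all. There randomization saves a square root over every deterministic method, including Lanczos.

\begin{corollary}
Suppose that $\beta\le1/2$, and assume only Assumption~\ref{as:gap} and $c_0^2\ge1/2$. The worst-case number of queries needed for energy error $\varepsilon$ is $\varepsilon^{-1/\beta+o(1)}$ for deterministic algorithms. For randomized algorithms it lies between $\varepsilon^{-1/(\beta+\beta')+o(1)}$ and $\varepsilon^{-1/(2\beta)-o(1)}$.
\end{corollary}

\section{Technical Proofs}

The letter $C$ denotes a constant that depends only on the fixed parameters of the statement being proved. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$.

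\subsection{Proof of Lemma~\ref{lem:cheb}}

Let $\perp$ denote the component orthogonal to $c$. Assumption~\ref{as:gap} gives $\gamma\Delta\le x^\top(H-E)^2x\le\Delta$. Also $\|r\|^2=x^\top(H-E)^2x-\Delta^2$. For large $t$ we obtain
\begin{equation}\label{eq:basic}
\|x_\perp\|^2\le\Delta/\gamma,\qquad \gamma\Delta/2\le\|r\|^2\le\Delta,\qquad |c^\top r|\le\Delta .
\end{equation}
Since $M=M(E)+2\Delta(1-\gamma)^{-1}I$, the norm of $T_s(M)$ is at most $e^{Cs\sqrt\Delta}$ on $c^\perp$ and at most $\xi^{-s}e^{Cs\Delta}$ on $c$. As $\Delta\le\xi^{2t}$, for large $t$ this gives
\begin{equation}\label{eq:Tbound}
\|T_s(M)|_{c^\perp}\|\le2,\qquad\|T_s(M)c\|\le2\xi^{-s},\qquad 0\le s\le2t .
\end{equation}

We have $H-\rho=\frac{1-\gamma}2(z-M)$. The generating function of the Chebyshev polynomials yields, on $c^\perp$,
\[
(H-\rho)^{-1}=\frac1{\sqrt\gamma}\Bigl(I+2\sum_{s\ge1}\xi^sT_s(M)\Bigr).
\]
The terms with $s>2t$ have total norm at most $C\sum_{s>2t}\xi^se^{Cs\sqrt\Delta}\lesssim\xi^{2t}$. By~\eqref{eq:basic} and~\eqref{eq:Tbound}, the component of $r$ along $c$ contributes $O(t\Delta^2)$ to $\Gamma$. Therefore
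\[
\Gamma=r_\perp^\top(H-\rho)^{-1}r_\perp+O(\xi^{2t}\Delta+t\Delta^2).
\]
Finally, $x^\top(H-\rho)x=0$ implies
\[
r_\perp^\top(H-\rho)^{-1}r_\perp=x_\perp^\top(H-\rho)x_\perp=\Delta\,(c^\top x)^2=\Delta+O(\Delta^2).
\]
The lemma follows from $\Delta\le\xi^{2t}$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}

Put $y_s=T_s(M)r$. The product formula for Chebyshev polynomials gives
\begin{equation}\label{eq:double}
\mu_{2s}=2y_s^\top y_s-\mu_0,\qquad \mu_{2s-1}=2y_s^\top y_{s-1}-\mu_1 .
\end{equation}
We compute $\rho$, $y_0,\dots,y_b$, $\mu_0$ and $\mu_1$ exactly, with $O(k)$ queries. For $s\le t$, \eqref{eq:basic} and~\eqref{eq:Tbound} give $\|y_s\|\le2\sqrt\Delta+2\xi^{-t}\Delta\le4\sqrt\Delta$. For $1\le\ell\le t/b$ define
\begin{equation}\label{eq:mass}
Y_\ell(j)=\sum_{s=0}^{\ell b}y_s(j)^2,\qquad\text{so that}\qquad\sum_jY_\ell(j)\le16(t+1)\Delta .
\end{equation}

\emph{A local inequality.} Let $\mathcal B(j)$ be the ball of radius $b$ about $j$. It has at most $v:=3(d-1)^b$ points. The set $J=\{j:|x_j|>\xi^b\}$ has at most $\xi^{-2b}$ elements. If $j\notin J$ and $t$ is large, then $|c_j|\le2\xi^b$ by~\eqref{eq:basic}. Hence $\|T_b(M)e_j\|\le6$ by~\eqref{eq:Tbound}, and this vector is supported on $\mathcal B(j)$.

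For $\ell b<s\le(\ell+1)b$ we have $y_s=2T_b(M)y_{s-b}-y_{|s-2b|}$. By Cauchy--Schwarz,
\[
y_s(j)^2\le288\sum_{i\in\mathcal B(j)}y_{s-b}(i)^2+2y_{|s-2b|}(j)^2 .
\]
As $s$ varies, each of $s-b$ and $|s-2b|$ takes distinct values in $[0,\ell b]$. Summing over $s$ gives
\begin{equation}\label{eq:local}
Y_{\ell+1}(j)\le300\sum_{i\in\mathcal B(j)}Y_\ell(i),\qquad j\notin J .
\end{equation}

\emph{The walkers.} Put $\Lambda=300v$ and $w_\ell=\Lambda^{t/b-\ell}/\|r\|^2$. We arrange that, at stage $\ell$, the numbers of walkers on the indices $j$ are independent Poisson variables with means $w_\ell Y_\ell(j)$. Stage $1$ is sampled directly. Stage $\ell+1$ is obtained from stage $\ell$ as follows.
\begin{enumerate}
\item A walker on $i$ moves to each $j\in\mathcal B(i)$ with probability $1/v$. With the remaining probability it is removed.
\item A walker that arrives in $J$ is removed. A walker that arrives at $j\notin J$ is kept with probability equal to the left side of~\eqref{eq:local} divided by the right side.
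\item Each $j\in J$ receives a fresh Poisson number of walkers with mean $w_{\ell+1}Y_{\ell+1}(j)$.
\end{enumerate}
All choices are independent. Independent displacement and thinning preserve the Poisson property. The mean on $j\notin J$ becomes $w_\ell Y_{\ell+1}(j)/(300v)=w_{\ell+1}Y_{\ell+1}(j)$, as required.

\emph{Cost.} The number $y_s(j)=r^\top T_s(M)e_j$ is found by running the three-term recurrence from $e_j$. This takes $O((d-1)^s)$ queries and operations, since $r$ is stored. So one walker at stage $\ell$, or one element of $J$, costs $O((d-1)^{\ell b})=O(\Lambda^\ell)$. By~\eqref{eq:basic} and~\eqref{eq:mass}, stage $\ell$ has $O(t\Lambda^{t/b-\ell})$ walkers in expectation. The expected total is $O(k+t^2\Lambda^{t/b})$, and $\Lambda^{t/b}=900^{t/b}(d-1)^t$.

\emph{Variance.} Let $(\ell-1)b<s\le\ell b$ and $s'\in\{s,s-1\}$. Sum the quantity
\[
\frac{y_s(j)\,y_{s'}(j)}{w_\ell\,Y_\ell(j)}
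\]
over the positions $j$ of all walkers at stage $\ell$. The sum has mean $y_s^\top y_{s'}$. Since $|y_s(j)y_{s'}(j)|\le Y_\ell(j)$, its variance is at most
\[
w_\ell^{-1}\sum_jY_\ell(j)\lesssim t\Delta^2\Lambda^{\ell-t/b}\le t\Delta^2(d-1)^{\ell b-t}\lesssim t\Delta^2(d-1)^{s-t}.
\]
Substituting these sums into~\eqref{eq:double} defines the estimates. \qed

\subsection{Proof of Theorem~\ref{thm:corr}}

Take an integer $b\ge14/\delta$, and let $t$ be the largest multiple of $b$ with $(d-1)^t\le N$. Then $(d-1)^t\asymp N$ and $\Delta\le N^{-\beta}\le\xi^{2t}$. If $t$ is below the constants in Lemmas~\ref{lem:cheb} and~\ref{lem:walk}, then $N$ is bounded and we return $\rho$. Otherwise, if $r=0$, then $\Delta=0$ by~\eqref{eq:basic} and we again return $\rho$.

In the remaining case return $\widehat E=\rho-\widehat\Gamma$, where $\widehat\Gamma$ is $\Gamma$ with each $\mu_s$ replaced by $\widehat\mu_s$. Since $t\le\log N$, we have $900^{t/b}\le N^{\delta/2}$, which gives the cost bound. Since $\xi=(d-1)^{-\beta/2}$, the triangle inequality in $L^2$ gives
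\[
\bigl(\Ex|\widehat\Gamma-\Gamma|^2\bigr)^{1/2}
\lesssim\sqrt t\,\Delta\sum_{s=0}^{2t}(d-1)^{-\beta s/2-(t-s/2)/2}
\lesssim t^{3/2}\Delta\,(d-1)^{-t\min\{\beta,1/2\}} .
\]
The bias in Lemma~\ref{lem:cheb} obeys the same bound. \qed

\subsection{Proof of Lemma~\ref{lem:hyper}}

Put $\psi(Z,W)=|Z|^p/W^{p/2-1}$, with $\psi(0,0)=0$. Consider a moment at which the tree has read the set $R'$. For each set $A$ disjoint from $R'$ define
\[
Z_A=\sum_{S:\,S\setminus R'=A}a_S\,s^{S\cap R'},\qquad
W_A=\sum_{S:\,S\setminus R'=A}(p-1)^{|S\cap R'|}a_S^2,
\]
and let $\Psi=\sum_A(p-1)^{|A|}\psi(Z_A,W_A)$. Note that $W_A=0$ forces $Z_A=0$.

Suppose that the tree next reads a new coordinate $i$. For $A\not\ni i$ write $A'=A\cup\{i\}$. The pair $(Z_A,W_A)$ becomes $(Z_A+s_iZ_{A'},\,W_A+(p-1)W_{A'})$, and the term indexed by $A'$ disappears. Given the past, $s_i$ is uniform. Bonami's two-point inequality~\cite{bonami} states that $\Ex|X+s_iY|^p\le(X^2+(p-1)Y^2)^{p/2}$ for real $X,Y$. So the conditional mean of the new value of $\psi$ at $A$ is at most
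\[
\frac{\bigl(Z_A^2+(p-1)Z_{A'}^2\bigr)^{p/2}}{\bigl(W_A+(p-1)W_{A'}\bigr)^{p/2-1}}
\le\psi(Z_A,W_A)+(p-1)\psi(Z_{A'},W_{A'}).
\]
The last step holds because $(X,W)\mapsto X^{p/2}/W^{p/2-1}$ is convex and homogeneous of degree one, hence subadditive. Multiplying by $(p-1)^{|A|}$ and summing over $A$ shows that $\Psi$ is a supermartingale.

Initially $\Psi=(p-1)^\ell\sum_Sa_S^2$. At the end, $Z_\emptyset$ is the sum in the lemma and $W_\emptyset\le(p-1)^\ell V$. Keeping only the term $A=\emptyset$ gives
\[
\Ex|Z_\emptyset|^p\le(p-1)^{\ell p/2}\,V^{p/2-1}\sum_Sa_S^2 .
\]
Jensen's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:circuit}}

\emph{The circuit.} Fix a small $\eta>0$ with $5\eta<\delta$. Let $m$ be the largest power of $q$ not exceeding $n^{\eta^2}$. Let $K$ be the least integer such that
\begin{equation}\label{eq:K}
m^{(1/2-\eta)^2K}\ge n^{1/2+\eta}.
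\end{equation}
Then $K$ is bounded as $n\to\infty$, and $n^2\le m^K\le n^{2+O(\eta)}$. We may assume that $m$ divides $n$. Otherwise we let all matrices act as the identity on the fewer than $m$ leftover coordinates. This changes $\Phi$ by a known affine map with slope $1-o(1)$, and does not affect the estimates below.

Let $F$ be the tensor power of order $m$ of a normalized Hadamard matrix of order $q$. Its entries are $\pm m^{-1/2}$, and it is a product of $\log_qm$ orthogonal $q$-sparse matrices. For permutation matrices $P_1,\dots,P_K$ to be chosen, put
\[
U_t=(I_{n/m}\otimes F)P_t,\qquad
\Phi(s)=u^\top\operatorname{diag}(s_K)\,U_K\operatorname{diag}(s_{K-1})\cdots U_1\operatorname{diag}(s_0)\,u,
\]
where $s_0,\dots,s_K\in\{\pm1\}^n$. Absorb the signs and permutations into adjacent sparse factors. This gives the required form with $D=K\log_qm$, which lies in the stated range when $\eta$ is small.

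Call the position $(t,j)$ of a sign a \emph{wire}. Each $U_t$ consists of $n/m$ copies of $F$, which we call \emph{blocks}. A block has $m$ input wires and $m$ output wires. Let $G$ be the multigraph whose vertices are the blocks and whose edges are the wires with $1\le t<K$. Its degrees are at most $2m$.

\emph{The wiring.} Put $Q=n^{1-5\eta}$. We choose the permutations so that
\begin{equation}\label{eq:sparse}
\text{any $v\le2Q$ vertices of $G$ span at most $(1+\eta)v$ edges.}
\end{equation}
Independent uniform permutations achieve this with high probability. Indeed, let $g=\lfloor(1+\eta)v\rfloor+1$. A set of $v$ blocks offers at most $(vm)^2$ pairs of an output and an input. Any $g$ prescribed pairs are all wired together with probability at most $(2/n)^g$. Since $6vm^2/n\le n^{-4\eta}$ for large $n$, the probability of a violation of size $v$ is at most
\[
\binom{Kn}{v}\binom{(vm)^2}{g}\Bigl(\frac2n\Bigr)^g
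\le\Bigl(\frac{3Kn}v\Bigr)^v\Bigl(\frac{6vm^2}n\Bigr)^{(1+\eta)v}
\le\bigl(18K\,n^{-2\eta^2}\bigr)^v .
\]
The sum over $v\ge1$ tends to zero.

\emph{A Gaussian test point.} We use products of correlated Gaussians, as in~\cite{rt,tal,bs}. Let $z_1,\dots,z_K$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\epsilon=(\log n)^{-2}$. With $\circ$ denoting the entrywise product, set
\[
X_0=\epsilon z_1,\qquad X_t=\epsilon\,(U_tz_t)\circ z_{t+1}\quad(1\le t<K),\qquad X_K=\epsilon\,U_Kz_K .
\]
We identify a function $f$ of the signs with its multilinear extension. Induction on the number of variables gives $|f(X)|\le\max_s|f(s)|\prod_i\max\{1,|X_i|\}$, where $i$ runs over all wires. For fixed $t$, the entries of $X_t$ are independent, and each is $\epsilon$ times a Gaussian or a product of two independent Gaussians. Thus $\Ex\max\{1,|X_i|\}^{K+1}\le1+Ce^{-1/(2\epsilon)}$. H\"older's inequality over the $K+1$ values of $t$ yields, for large $n$,
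\begin{equation}\label{eq:extend}
\Ex|f(X)|\le2\max_s|f(s)| .
\end{equation}

Let $S=(S_0,\dots,S_K)$ be a set of wires. Say that $S$ has \emph{level} $\ell$ if $|S_t|=\ell$ for all $t$. Distinct entries of $z_t$ are uncorrelated, and so are distinct entries of $U_tz_t$. Wick's formula therefore shows that $\Ex X^S=0$ unless $S$ has a level. In that case
\[
\Ex X^S=\epsilon^{|S|}a_S,\qquad
a_S=\prod_{t=1}^K\Ex\bigl[z_t^{S_{t-1}}(U_tz_t)^{S_t}\bigr]=\prod_{t=1}^K\per U_t[S_t,S_{t-1}],
\]
where $\per$ is the permanent. The polynomial $\Phi$ equals $n^{-1}\sum a_Ss^S$, summed over level one. The columns of each $U_t$ are unit vectors, so
\begin{equation}\label{eq:signal}
\Phi(0)=0,\qquad\Ex\Phi(X)=\epsilon^{K+1}.
\end{equation}
The monomials $(U_tz_t)^{S_t}$ are orthonormal. By Bessel's inequality, $\sum_{S_t}(\per U_t[S_t,S_{t-1}])^2\le1$ for every $S_{t-1}$. Hence
\begin{equation}\label{eq:total}
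\sum_{S\text{ of level }\ell}a_S^2\le n^\ell .
\end{equation}

\emph{The weight inside a small set.} Let $R$ be any set of at most $Q$ wires. It touches at most $2Q$ blocks. By~\eqref{eq:sparse}, every subgraph on these blocks has a vertex of degree at most two. Their induced subgraph can therefore be oriented with out-degrees at most $2$ and in-degrees at most $2m$. The oriented adjacency matrix has norm at most $2\sqrt m$, so the unoriented one has norm at most $4\sqrt m$.

A \emph{path} is a sequence of wires, one for each $t=0,\dots,K$, in which consecutive wires enter and leave a common block. Its interior wires form a walk of length $K-1$ in $G$. So the number $P$ of paths in $R$ satisfies
\[
P\le m^2\cdot2Q\,(4\sqrt m)^{K-1}.
\]

Let $S\subseteq R$ have level $\ell$ and $a_S\ne0$. Each block $\mathsf b$ then has equally many input and output wires in $S$, say $\ell_{\mathsf b}$. The set $S$ splits into $\ell$ disjoint paths in exactly $N_S=\prod_{\mathsf b}\ell_{\mathsf b}!$ ways. Consequently $|a_S|\le N_S\,m^{-K\ell/2}$ and $\sum_SN_S\le P^\ell$.

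If $S$ touches $v$ blocks, then~\eqref{eq:sparse} gives $(K-1)\ell\le(1+\eta)v$. Using $\ell_{\mathsf b}!\le m^{\ell_{\mathsf b}-1}$ on those blocks, we get $N_S\le m^{K\ell-v}\le m^{(1+\eta K)\ell}$. Since $2\cdot4^KQm^3\le n$ for large $n$,
\begin{equation}\label{eq:inside}
\sum_{S\subseteq R\text{ of level }\ell}a_S^2\le\bigl(m^{1+\eta K-K}P\bigr)^\ell\le\bigl(n\,m^{-(1/2-\eta)K}\bigr)^\ell .
\end{equation}

\emph{Conclusion.} Let $f$ be computed by a decision tree of depth at most $Q$, with values in $[-1,1]$ and read set $R$. Given a leaf, the unread signs are uniform. So the coefficient of $s^S$ in $f$ is $\Ex_s[f(s)s^S\mathbf 1_{S\subseteq R}]$. Apply Lemma~\ref{lem:hyper} with $p=1/\eta$ at each level, and use \eqref{eq:K}, \eqref{eq:total} and~\eqref{eq:inside}:
\begin{equation}\label{eq:fool}
\begin{aligned}
|\Ex f(X)-f(0)|&\le\sum_{\ell\ge1}\Ex_s\Bigl|\sum_{S\subseteq R\text{ of level }\ell}a_Ss^S\Bigr|\\
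&\le\sum_{\ell\ge1}\Bigl(p^{(K+1)/2}\,n^{1/2}\,m^{-(1/2-\eta)^2K}\Bigr)^\ell\lesssim n^{-\eta}.
\end{aligned}
\end{equation}
The same bound holds for mixtures of such trees.

Suppose that an algorithm as in the lemma reads at most $n^{1-\delta}$ signs. Take the median of $O(\log n)$ runs and truncate it to $[-1,1]$. This reads at most $Q$ signs, and its mean output $f$ satisfies $\max_s|f(s)-\Phi(s)|\lesssim n^{-\delta}$. Apply~\eqref{eq:extend} to $f-\Phi$, and combine it with~\eqref{eq:signal} and~\eqref{eq:fool}. We obtain
\[
(\log n)^{-2(K+1)}\lesssim n^{-\eta}+n^{-\delta},
\]
which is false for large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}

\emph{Parameters.} For small $\eta>0$ put $a=(1+\gamma)/2$ and $h=(1-\gamma)/4-\eta$. For $0<h'\le h$ and $\lambda\le0$, let $\zeta=\zeta(h',\lambda)\in(0,1)$ solve $h'(\zeta+\zeta^{-1})=a-\lambda$. Consider the tridiagonal matrix of order $\ell$ with diagonal $a-\lambda$ and off-diagonal $-h'$. The $(1,\ell)$ entry of its inverse is
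\begin{equation}\label{eq:chain}
\frac{\zeta^{-1}-\zeta}{h'\,(\zeta^{-\ell-1}-\zeta^{\ell+1})}\asymp\zeta^\ell .
\end{equation}
The function $\zeta$ increases in both arguments, and $\zeta(h,0)\uparrow\xi$ as $\eta\downarrow0$. Choose $h_1\le h$ with
\[
\zeta(h_1,0)=\min\{\zeta(h,0),\,(d-1)^{-\alpha/2-\eta}\}.
\]
Because $\alpha\ge\beta$, this number tends to $(d-1)^{-\alpha/2}$ as $\eta\downarrow0$. Fix $\eta$ so small that, for all $\lambda\in[-\eta,0]$,
\begin{equation}\label{eq:zeta}
\zeta(h_1,\lambda)^2\ge(d-1)^{-\alpha-\delta},\qquad \xi q^{-\delta}\le\zeta(h,\lambda)\le\xi .
\end{equation}

\emph{The matrices.} Write $n=(d-1)^L$. By a tree we mean the complete $(d-1)$-ary tree of depth $L$, with diagonal entries $a$ and edge entries $-h_1/\sqrt{d-1}$. On vectors that are constant on levels, it acts as a tridiagonal matrix with off-diagonal $-h_1$. For a small constant $\omega>0$, set
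\[
H=\begin{bmatrix}0&-\omega f^\top\\-\omega f&A\end{bmatrix},
\]
where $f$ is the indicator vector of the tree roots in $A$.

In case (a), $A$ is one tree, with the diagonal entry of leaf $j$ lowered to $a-\omega\theta_j$. In case (b), $A$ contains two trees. Their leaves are layers $0$ and $D$ of a sequence of $D+1$ layers of size $n$. These layers have diagonal $a$, and the block from layer $t-1$ to layer $t$ is $-hO_t$. This is the usual clock embedding of a circuit, used also in~\cite{ms}. In both cases each column has at most $d$ off-diagonal nonzeros, since $2q\le d$.

\emph{Membership in $\cH$.} The matrix $A$ is block tridiagonal with off-diagonal blocks of norm at most $h$. So $\|A-aI\|\le2h+\omega$. If $5\omega\le2\eta$, Weyl's inequality gives $E\in[-2\omega,0]$ and places the other eigenvalues of $H$ in $[E+\gamma,E+1]$. The ground state is
\begin{equation}\label{eq:c}
c=c_0\bigl(1,\ \omega(A-E)^{-1}f\bigr).
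\end{equation}

We bound its tail by the weighting argument of Combes and Thomas~\cite{ct}. Give each tree vertex its usual depth, and give the intermediate layers depth $L$. Put $\vartheta=(d-1)^{(\alpha+\eta)/2}$, and let $\Theta$ be the diagonal matrix with entries $\vartheta^{\mathrm{depth}}$. The symmetric part of $\Theta(A-\lambda)\Theta^{-1}$ has off-diagonal blocks of norm $h$ or $h_1(\vartheta+\vartheta^{-1})/2$. Both numbers are less than $a/2$, because $1<\vartheta<1/\zeta(h_1,0)$. For small $\omega$ this symmetric part is thus uniformly positive definite. Since $\Theta f=f$,
\begin{equation}\label{eq:CT}
\|\Theta(A-\lambda)^{-1}f\|\le C,\qquad\lambda\le0,
\end{equation}
with $C$ independent of $\omega$ and $n$.

The squared norm of $c$ at depths $\ge\ell$ is therefore at most $C\omega^2(d-1)^{-(\alpha+\eta)\ell}$. There are at most $C(\ell+1)(d-1)^\ell$ indices of depth $\le\ell$, for each $0\le\ell\le L$. Keeping the indices in order of depth gives $\sigma_k^2\le C\omega^2k^{-\alpha}$ for all $k\ge1$, and $1-c_0^2\le C\omega^2$. We fix $\omega$ small enough that $H\in\cH$.

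\emph{Part (a).} The matrix $A_\theta-\lambda$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative and increasing in $\theta$. Hold $\lambda=E(H_\theta)$ fixed, and compare with $\theta=(0,\dots,0)$ and $\theta=(1,\dots,1)$. In these two cases all leaves have the same amplitude. Using \eqref{eq:chain} and~\eqref{eq:zeta} in the first and~\eqref{eq:CT} in the second, we get from~\eqref{eq:c} that
\[
n^{-1-\alpha-\delta}\lesssim c_j^2\lesssim n^{-1-\alpha}\qquad\text{for every leaf }j .
\]
The Hellmann--Feynman formula $\partial E/\partial\theta_j=-\omega c_j^2$ proves (a).

\emph{Part (b).} Fix $\lambda\in[-2\omega,0]$ and put $g_O(\lambda)=f^\top(A-\lambda)^{-1}f$. Change the basis in each intermediate layer $t$ by $O_t\cdots O_1$. These layers then form $n$ identical chains of length $D-1$. Eliminating them lowers the diagonal of all leaves by a common amount that does not depend on $O$. It also couples the two sets of leaves by $-\chi\,O_D\cdots O_1$, where $\chi\asymp\zeta(h,\lambda)^D$ by~\eqref{eq:chain}.

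Let $A_*$ be the resulting diagonal block for one tree. As a diagonal block of a Schur complement of $A-\lambda$, it satisfies $A_*\succeq\gamma I$. The restriction of $A_*^{-1}e_{\mathrm{root}}$ to the leaves is $\nu u$. Here $\nu\gtrsim\zeta(h_1,\lambda)^L$, by~\eqref{eq:chain} and the monotonicity used in (a). Neither $\nu$ nor $\chi$ depends on $O$. The Neumann series in $\chi$ gives
\begin{equation}\label{eq:g}
g_O(\lambda)=2\,e_{\mathrm{root}}^\top A_*^{-1}e_{\mathrm{root}}+2\nu^2\chi\bigl(\Phi(O)+\mathcal R_O\bigr),\qquad|\mathcal R_O|\lesssim\chi .
\end{equation}
By~\eqref{eq:zeta} and the range of $D$,
\[
\nu^2\gtrsim n^{-\alpha-\delta},\qquad n^{-\beta'-(3+\beta')\delta}\lesssim\chi\lesssim n^{-\beta'/2}.
\]

The energy $E(H_O)$ is the zero of $F_O(\lambda)=\lambda+\omega^2g_O(\lambda)$ in $[-2\omega,0]$. On this interval $1\le F_O'\le C$. Taking $\lambda=E(H_O)$, we obtain
\[
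|E(H_O)-E(H_{O'})|\gtrsim|F_{O'}(\lambda)|=\omega^2|g_{O'}(\lambda)-g_O(\lambda)| .
\]
If $\delta<\beta'/2$, then $\chi=o(n^{-\delta})$, and (b) follows from~\eqref{eq:g}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Classical upper bounds.} We use Theorem~1 of~\cite{hmww} in the following form. Let a positive semidefinite matrix have leading unit eigenvector $c$ with $c_0^2\ge1/2$, and relative gap $1-\lambda_2/\lambda_1\ge g$. Let $0<\varepsilon<1/2$ and $\sigma_k^2\le g\varepsilon/10$. Start the power method from $e_0$ and keep the $\lceil20k/g^2\rceil$ largest entries at each step. After $O(g^{-1}\log(1/\varepsilon))$ steps, the normalized iterate satisfies $(c^\top x)^2\ge1-\varepsilon/2$.

Since $E\le H_{00}\le E+1$, this applies to $(H_{00}+1)I-H$ with $g=\gamma/2$. For large $N$, take $\varepsilon=N^{-\alpha}$. With $O(N\log N)$ queries we obtain a unit vector $x$ with $O(N)$ nonzeros and $\Delta\le N^{-\alpha}$. This proves the upper bound in~\eqref{eq:det}.

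As $\alpha\ge\beta$, Theorem~\ref{thm:corr} applies to this $x$. Stop the correction if it exceeds ten times its bound on the expected cost. Markov's inequality, applied to the cost and to the squared error, gives the upper bound in~\eqref{eq:ran}.

\emph{Quantum upper bound.} Take the same $x$, put $\Pi=I-xx^\top$, and let $G(\lambda)=\Pi(H-\lambda)\Pi+xx^\top$. On $x^\perp$ the form of $H-E$ is at least $\gamma-\Delta$. So if $\Delta\le\gamma/4$ and $|\lambda-E|\le\gamma/4$, the spectrum of $G(\lambda)$ lies in $[\gamma/2,2]$. By the Schur complement formula, $E$ is a fixed point of
\[
\varphi(\lambda)=\rho-r^\top G(\lambda)^{-1}r,\qquad\text{and}\qquad|\varphi'|\le4\Delta/\gamma^2 .
\]

We use a standard consequence of~\cite{gslw,bhmt}. Suppose that a symmetric matrix $G$ has spectrum in a fixed compact subset of $(0,\infty)$, and has a block encoding with constant normalization that uses $O(1)$ queries. Then for any known vector $r$, the number $r^\top G^{-1}r$ can be estimated within $\|r\|^2/N$, with any fixed confidence, using $O(N\log N)$ queries. The matrix $G(\lambda)$ qualifies, because $H$ is sparse and $x$ is known.

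Iterate $\varphi$ with this estimate $\lceil1/\alpha\rceil$ times, starting from $\rho$. The final error is $O(\Delta/N+\Delta^{1+1/\alpha})=O(N^{-\alpha-1})$.

\emph{Deterministic lower bound.} Use Lemma~\ref{lem:embed}(a) with $n\asymp Q$ and $n\ge2Q$. Run the algorithm on $\theta=0$. Setting all unread $\theta_j$ to $1$ leaves its output unchanged. It lowers the energy by at least $\kappa n^{-\alpha-\delta}/2$.

\emph{Randomized lower bound with gain $1/2$.} In the same family, let the $\theta_j$ be independent Bernoulli variables, all of mean $1/2$ or all of mean $1/2+n^{-1/2+2\delta}$. The two mean energies differ by at least $\kappa n^{-\alpha-1/2+\delta}$. By the Efron--Stein inequality, both standard deviations are $O(n^{-\alpha-1/2})$. An algorithm with error $n^{-\alpha-1/2}$ would therefore distinguish the two laws with advantage at least $1/3-o(1)$. But for $Q\le n^{1-5\delta}$, the relative entropy between the laws of its transcripts is $O(Qn^{-1+4\delta})=o(1)$. This contradicts Pinsker's inequality.

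\emph{Randomized lower bound with gain $\beta'$.} Insert the matrices of Lemma~\ref{lem:circuit} into Lemma~\ref{lem:embed}(b). A column of $H_{O(s)}$ depends on at most $2d$ signs. Suppose that an algorithm has error $\varepsilon=\frac13\kappa n^{-\alpha-\beta'-(5+\beta')\delta}$. Given its output, choose any $s'$ whose energy is within $\varepsilon$ of that output, and return $\Phi(s')$. This needs no further queries. With probability at least $2/3$, such an $s'$ exists and $|\Phi(s')-\Phi(s)|<n^{-\delta}$. Lemma~\ref{lem:circuit} then forces $2dQ>n^{1-\delta}$.

\emph{Quantum lower bound.} We apply the adversary argument of Ambainis~\cite{amb} to family (a), with $\theta\in\{0,1\}^n$. Suppose that the error is less than $\kappa n^{-1-\alpha-\delta}/2$. Then the correct outputs at the two ends of any edge of the cube are disjoint. The corresponding final states $\psi_\theta,\psi_{\theta'}$ satisfy $|\langle\psi_\theta,\psi_{\theta'}\rangle|\le2\sqrt2/3$. The sum of these overlaps over all edges must therefore fall from $n2^{n-1}$ by a constant fraction.

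Let $P_j$ project onto queries to the column that contains $\theta_j$. One query changes the overlap along an edge in direction $j$ by at most $\|P_j\psi_\theta\|^2+\|P_j\psi_{\theta'}\|^2$. It changes the sum by at most $2^n$. Hence $Q\gtrsim n$.

In each lower bound $n$ may be any large power of $d-1$, and $\delta$ is arbitrarily small. This proves \eqref{eq:det}--\eqref{eq:qu}. \qed

\section{Numerical Values of the Exponents}

We report no experiments. Table~\ref{tab:values} evaluates~\eqref{eq:ran} for the column sparsities of H$_2$O listed in~\cite{liwu}, with the illustrative choice $\gamma=0.01$. The Hadamard orders shown are products of the orders $2$, $12$ and $20$, so they are lower bounds for $q$.

\begin{table}[h]
\centering
\begin{tabular}{lrrc}
\toprule
Basis set & $d$ & Hadamard order & Optimal randomized gain in the exponent\\
\midrule
STO-3G  & 4,235   & 2,048   & between $0.0480$ and $0.0527$\\
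cc-pVDZ & 32,015  & 16,000  & between $0.0386$ and $0.0415$\\
cc-pVTZ & 115,740 & 57,600  & between $0.0344$ and $0.0367$\\
cc-pVQZ & 378,625 & 184,320 & between $0.0312$ and $0.0332$\\
\bottomrule
\end{tabular}
\caption{Worst-case gain over the variational exponent $\alpha$ on the class $\cH$, for $\gamma=0.01$. The deterministic gain is $0$ and the quantum gain is $1$.}
\label{tab:values}
\end{table}

At these sparsities the upper and lower bounds agree to within ten percent. Both are far below the gain $1/2$ that is usual for Monte Carlo methods.

\section{Conclusion}

For sparse gapped matrices with a good reference vector and an algebraically compressible ground state, the energy can be computed at a lower order of cost than the wave function. Among classical algorithms with column access, this requires randomness. The optimal gain in the exponent is $\min\{\beta,1/2\}$, up to a factor $1+O(1/\log d)$, and a correction applied to a variational vector achieves it.

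Two questions remain open. The first is the exact exponent for fixed $d$ when $\beta<1/2$. The second is whether the lower bounds have analogues for two-body molecular Hamiltonians, which our hard instances are not required to be. Theorem~\ref{thm:main} does not exclude gains in constants or on particular molecules. It shows that any classical extrapolation with a better guaranteed exponent must use more than sparsity, gap, overlap and compressibility.

\end{document}
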